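# MUSIC WITH ADVERSARIAL OUTLIERS AND NO SEPARABILITY CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The MUSIC localization function of an $N$-sensor array is estimated from $n$ snapshots of a fixed number $L$ of sources in white elliptical noise, after an adversary has replaced at most $\varepsilon n$ snapshots, with $\varepsilon$ known. The nonzero signal eigenvalues are bounded above, and bounded below by a known positive constant that may be arbitrarily small. No noise moment is required. A polynomial-time estimator is shown to be strongly consistent when $N/n\to c\in(0,\infty)$ and $\varepsilon\to0$. Robust G-MUSIC, in contrast, requires strong sources and $c<1$, and is defeated by a bounded number of outliers. For sub-Gaussian signals and $N\gtrsim n$, the error is at most of order $\min\{1,(N/n)^{L-1/2}(\varepsilon\log(e/\varepsilon)+n^{-1/2})\}$. For unstructured steering vectors this rate is minimax, up to the logarithm. When $N/n\to c$ and $\varepsilon\to0$, the signal eigenvalues above the threshold of optimally weighted PCA are also estimated consistently.

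*Index Terms*— Random matrix theory, MUSIC, adversarial outliers, minimax rates.

## I. INTRODUCTION

The MUSIC algorithm [1] locates sources through the function $\eta(a)=1-a^*\Pi a$, where $\Pi$ projects onto the signal subspace. Its plug-in estimate is biased when the array size $N$ is comparable to the sample size $n$. G-MUSIC [2] and its spiked version [3] remove this bias. Couillet and Kammoun [4], with full proofs in [5], extended the correction to impulsive noise by means of Maronna's scatter estimator [6]. Their robust G-MUSIC consistently estimates $\eta(a)$ and the signal eigenvalues when $N/n\to c\in(0,1)$.

That theorem has two restrictions. First, to estimate $\eta$, every signal eigenvalue must exceed a detectability threshold. Second, the impulses must have random directions: a bounded number of aligned outliers creates a source at any chosen angle (Remark 1).

Other work addresses related questions. Optimal estimators of eigenvector functionals are given in [7], [8] for clean Gaussian data under signal strength conditions. Tests of a prescribed eigenspace that need no spike separation are given in [9] for clean elliptical data. Optimal sample weights lower the detectability threshold [10]. Outliers in the proportional regime are studied in [11] for Maronna's estimator and in [12] for PCA. None of these gives the error in $\eta$ for weak sources and arbitrary outliers.

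The present article removes both restrictions, given a positive lower bound on the nonzero signal eigenvalues and an upper bound $\varepsilon$ on the outlier fraction. For $L$ sub-Gaussian sources of bounded power with unstructured steering vectors, and $N\gtrsim n$, it shows that the minimax error in $\eta(a)$ is of order
$$\min\big\{1,\ (N/n)^{L-1/2}(\varepsilon+n^{-1/2})\big\},$$
up to a factor $\log(e/\varepsilon)$ on the term $\varepsilon$. We do not close this logarithmic gap.

Several ingredients are borrowed. Combining unbiased estimates of matrix powers through a polynomial is the approach of Kong and Valiant [13] to unexplained variance in regression. Spectral cleaning followed by clipped iterations is due to Ivkov and Schramm [14], [15], in the line of the filter of [16]. For corruptions of a principal minor, [14] controls the iterates to order $\sqrt{\varepsilon\log(1/\varepsilon)}$. Here, trimming in both directions of the iteration makes the final error quadratic in that quantity. The lower bound uses the classical devices of moment matching and of indistinguishability under contamination (see [13], [17]). Its main additional step is a coupling showing that the effect of outliers is amplified by $(N/n)^{L-1/2}$.

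Section II gives the model and the estimator. Section III contains the results and their proofs.

## II. MODEL

The uncorrupted snapshots are
$$y_i=As_i+\sqrt{\tau_i}\,w_i,\qquad i=1,\dots,n. \tag{1}$$
The matrix $A\in\mathbb C^{N\times L}$ is deterministic. In array processing its columns are $\sqrt{p_l}\,a(\theta_l)$, but no such structure is assumed. The $s_i\in\mathbb C^L$ are i.i.d. with zero mean and covariance $I_L$. The $\tau_i\ge0$ are i.i.d. with unknown law $\nu$. The $w_i$ are uniform on the sphere of radius $\sqrt N$. All these variables are independent.

Let $B=AA^*$, let $q_1\ge\dots\ge q_L$ be the eigenvalues of $A^*A$, and let $\Pi$ be the projector onto the range of $A$. For a unit vector $a$, put $\eta(a)=1-a^*\Pi a$.

**Assumption 1.** The constants $L$, $c_0>0$ and $0<q_-<q_+$ are fixed. We have $N\ge c_0n$, the nonzero $q_l$ lie in $[q_-,q_+]$, and $\kappa\triangleq\mathrm E\min(1,1/\tau_1)\ge1/2$.

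This assumption holds throughout. The last condition only fixes the unit of power, since it holds whenever $\nu([0,1])\ge1/2$. By Jensen's inequality it also holds under the normalization $\mathrm E\tau_1=1$ of [4].

We observe $\tilde y_1,\dots,\tilde y_n$, where $\tilde y_i=y_i$ outside a set $\mathcal O$ of at most $k$ indices. The set $\mathcal O$ and the replacements may depend on all the data. Unless stated otherwise, $1\le k\le n$, and $\varepsilon=k/n$. The estimator knows $L$, $q_-$ and $k$.

Two settings are considered.

- The *proportional regime*: $N/n\to c\in(0,\infty)$, $k=o(n)$, and $(s_i,\tau_i)_{i\ge1}$ is a single i.i.d. sequence.
- *Sub-Gaussian signals*: $\mathrm E\exp(\|s_1\|^2/K^2)\le2$. Here $\nu$ may depend on $N$, which covers Gaussian noise.

The letter $C$ denotes constants depending only on $L,c_0,q_\pm$ and, where it is assumed, $K$.

*Remark 1 (Breakdown of robust G-MUSIC):* The matrix used in [4] solves $\hat C=\frac1n\sum_iu(\frac1N\tilde y_i^*\hat C^{-1}\tilde y_i)\tilde y_i\tilde y_i^*$, where $u$ is positive, bounded and non-increasing, and $\phi(x)=xu(x)$ increases to $\phi_\infty$. Replace $k_0>n/(N\phi_\infty)$ snapshots by $Ta$, and put $\xi=T^2a^*\hat C^{-1}a/N$. From $\hat C\succeq\frac{k_0}nu(\xi)T^2aa^*$ we get $\phi(\xi)\le n/(k_0N)<\phi_\infty$, so $\xi$ stays bounded as $T\to\infty$. Hence $\hat C$ is a diverging multiple of $aa^*$ plus a bounded matrix. In [4, Theorem 1], the estimate of $q_1$ then diverges, the leading eigenvector aligns with $a$, and its weight tends to one. A source is reported in direction $a$. This is the classical low breakdown point of these estimators [6].

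We now define the estimator. It uses two deterministic operations.

*Cleaning* a Hermitian matrix: give each index an account, initially zero, and repeat the following step $5k$ times. Take a unit eigenvector $v$ of the surviving principal submatrix for an eigenvalue of largest modulus. Raise the account of each surviving index $i$ at speed $|v_i|^2$ until one account reaches one, and delete that index. Deleted rows and columns are set to zero. This is the cleaning of [14], derandomized by the local-ratio device [18].

*Trimming* a vector: $\mathsf Tz$ is $z$ with its $6k$ entries of largest modulus set to zero.

Let $m=\lfloor n/(2L)\rfloor$. We suppose $6k\le m$ and $N\ge2L$. Otherwise we set $\hat\eta=0$, and the error bound of Theorem 1 is trivial.

**Step 1.** Put $\tilde x_i=\tilde y_i/\max(1,\|\tilde y_i\|/\sqrt N)$. Arrange the first $2Lm$ of these vectors into consecutive batches $\tilde X_1,\dots,\tilde X_{2L}\in\mathbb C^{N\times m}$. Put $\hat\sigma=\|\tilde X_1\|_F^2/(mN)$.

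**Step 2.** Clean the Hermitian block tridiagonal matrix with zero diagonal blocks and subdiagonal blocks $\tilde G_r=\tilde X_{r+1}^*\tilde X_r/m$. Set the deleted columns of the $\tilde X_r$ to zero, and keep the notation $\tilde X_r,\tilde G_r$.

**Step 3.** For each $j\in\{1,\dots,2L\}$, run a forward and a backward pass through batches $1,\dots,j$:
$$\tilde f_1=\mathsf T(\tilde X_1^*a),\quad\tilde f_{r+1}=\mathsf T(\tilde G_r\tilde f_r);\qquad\tilde g_j=\mathsf T(\tilde X_j^*a),\quad\tilde g_r=\mathsf T(\tilde G_r^*\tilde g_{r+1}).$$
Let $D_r$ be the diagonal projector onto the indices of batch $r$ trimmed in neither pass. Put $\hat M_0=1$ and
$$\hat M_j=\Re\ a^*\frac{\tilde X_jD_j\tilde X_j^*}m\cdots\frac{\tilde X_1D_1\tilde X_1^*}m\,a.$$

**Step 4.** With $\hat\mu_j=\sum_{l=0}^j\binom jl(-\hat\sigma)^{j-l}\hat M_l$ and $R=(1+2/q_-)^L$, put
$$\hat\eta(a)=\Big(\min\Big\{\sum_{i,j=0}^L\gamma_i\gamma_j\hat\mu_{i+j}:\ \gamma\in\mathbb R^{L+1},\ \gamma_0=1,\ \|\gamma\|\le R\Big\}\Big)_+\in[0,1]. \tag{2}$$

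Steps 1 and 2 do not depend on $a$. Each direction then costs $O(nN)$ operations and one trust-region problem of dimension $L$.

## III. MAIN RESULTS

### III-A. Theoretical results

After two deterministic lemmas, Proposition 1 shows that $\hat\mu_j$ estimates $a^*(\kappa B)^ja$. Theorem 1 deduces the error of $\hat\eta$, and Theorem 2 gives the lower bound. Theorem 3 concerns the eigenvalues.

**Lemma 1 (Cleaning):** If deleting at most $k$ indices from a Hermitian matrix leaves norm at most $\Lambda$, then the cleaned matrix has norm at most $2\Lambda$.

*Proof:* Call this index set $\mathcal O$. Suppose the final norm exceeds $2\Lambda$. Then so does the norm $\lambda$ at every step. The eigenvector equation restricted to $\mathcal O^c$ gives
$$\lambda\|v_{\mathcal O^c}\|\le\Lambda\|v_{\mathcal O^c}\|+\lambda\|v_{\mathcal O}\|,$$
whence $\|v_{\mathcal O}\|^2>1/5$. The accounts finally total at least $5k$, so those of $\mathcal O$ total more than $k$. But no account exceeds one. ∎

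Write $x_i,X_r,G_r$ for the quantities built from the uncorrupted $y_i$, without cleaning, and put $\hat\Sigma_r=X_rX_r^*/m$. Let $|z|_k$ be the largest Euclidean norm of $k$ coordinates of $z$. For fixed $j$, define
$$f_1=X_1^*a,\quad f_{r+1}=G_rf_r,\qquad g_j=X_j^*a,\quad g_r=G_r^*g_{r+1},$$
and $M_j=g_j^*f_j/m=a^*\hat\Sigma_j\cdots\hat\Sigma_1a$.

**Lemma 2 (Two-sided trimming):** Suppose that $\|G_r\|\le\Lambda/4$ for all $r<2L$, and that $|f_r|_k\le\beta\Lambda^{r-1}$ and $|g_r|_k\le\beta\Lambda^{j-r}$ for all $r\le j$. Then, whatever the outliers,
$$|\hat M_j-\Re M_j|\le C\Lambda^{j-1}\beta^2/m.$$

*Proof:* The uncorrupted block tridiagonal matrix has norm at most $\Lambda/2$, so Lemma 1 gives $\|\tilde G_r\|\le\Lambda$. Trimming commutes with scaling, so we may divide all $G_r,\tilde G_r$ by $\Lambda$ and take $\Lambda=1$. Let $E_r$ be the set of corrupted or cleaned indices of batch $r$. Then $|E_r|\le6k$, and $\tilde G_r=G_r$ on $E_{r+1}^c\times E_r^c$.

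We first note that
$$|f|_k\le\beta,\quad|E|\le6k,\quad\|(z-f)_{E^c}\|\le C\beta\quad\Longrightarrow\quad\|\mathsf Tz-f\|\le C'\beta. \tag{3}$$
Indeed, let $J$ be the trimmed set. Since $|E\setminus J|\le|J\setminus E|$ and $J$ holds the largest entries,
$$\|z_{E\setminus J}\|\le\|z_{J\setminus E}\|\le\|f_J\|+C\beta.$$
Moreover $\|\mathsf Tz-f\|\le C\beta+\|f_{E\cup J}\|+\|z_{E\setminus J}\|$, and $\|f_{E\cup J}\|\le\sqrt{12}\,\beta$. This proves (3).

Next, $\|\tilde f_r-f_r\|\le C\beta$ for all $r$. For $r=1$ this is (3). If it holds for $r$, then $\|(\tilde f_r)_{E_r}\|\le C\beta$. On the rows outside $E_{r+1}$,
$$\tilde G_r\tilde f_r-f_{r+1}=G_r(\tilde f_r-f_r)+(\tilde G_r-G_r)(\tilde f_r)_{E_r}.$$
The right side has norm at most $C\beta$, so (3) applies again.

Now put $\hat G_r=D_{r+1}\tilde G_rD_r$, $\hat f_1=D_1\tilde f_1$ and $\hat g_j=D_j\tilde g_j$. Define $\hat f_{r+1}=\hat G_r\hat f_r$ and $\hat g_r=\hat G_r^*\hat g_{r+1}$, so that $\hat M_j=\Re\,\hat g_j^*\hat f_j/m$. We have
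$$\hat f_{r+1}-\tilde f_{r+1}=D_{r+1}\tilde G_r(\hat f_r-\tilde f_r)-(I-D_{r+1})\tilde f_{r+1},$$
and each $I-D_r$ has rank at most $12k$. By induction $\|\hat f_r-\tilde f_r\|\le C\beta$, hence $|\hat f_r|_k\le C\beta$. Symmetrically, $|\hat g_r|_k\le C\beta$.

Let $Q_r$ project onto the at most $18k$ indices of batch $r$ that are trimmed or lie in $E_r$. The number
$$\Omega=g_j^*(I-Q_j)G_{j-1}(I-Q_{j-1})\cdots G_1(I-Q_1)f_1$$
is unchanged if $g_j,G_r,f_1$ are replaced by $\hat g_j,\hat G_r,\hat f_1$. Expand the product. The term containing no $Q_r$ is $g_j^*f_j$. Any other term, with smallest and largest projector indices $r$ and $r'$, has modulus at most $\|Q_{r'}g_{r'}\|\,\|Q_rf_r\|\le C\beta^2$. Thus $|\Omega-g_j^*f_j|\le C\beta^2$. The same expansion gives $|\Omega-\hat g_j^*\hat f_j|\le C\beta^2$. ∎

Let $\mathcal F$ be the $\sigma$-field generated by all $(s_i,\tau_i,\Pi w_i)$, and let $N_0=\dim\ker\Pi\ge N/2$. By unitary invariance,
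$$x_i=\zeta_i+\rho_i\xi_i,$$
where $\zeta_i=\Pi x_i$ and $\rho_i\in[0,\sqrt2]$ are $\mathcal F$-measurable. The $\xi_i$ are i.i.d., independent of $\mathcal F$, and uniform on the sphere of radius $\sqrt{N_0}$ in $\ker\Pi$. Define
$$\Sigma_r=\mathrm E[\hat\Sigma_r|\mathcal F]=\frac1m\sum_{i\in\text{batch }r}\big(\zeta_i\zeta_i^*+\rho_i^2(I-\Pi)\big),\qquad\Sigma=\kappa B+\sigma I,$$
with $\sigma=\mathrm E\min(1,\tau_1)$, and
$$e_n=\max_r\|\Sigma_r-\Sigma\|+\max_{|J|\le k}\frac1n\sum_{i\in J}\|\zeta_i\|^2,\qquad\delta_n(t)=\varepsilon\log\frac e\varepsilon+\sqrt{\frac tn}.$$

**Proposition 1 (Moment estimation):** Let $a$ be a deterministic unit vector and $1\le t\le n$. On $\{e_n\le1\}$, with conditional probability at least $1-Ce^{-t}$ given $\mathcal F$,
$$|\hat\mu_j-a^*(\kappa B)^ja|\le C(N/n)^{(j-1)/2}\big(e_n+\delta_n(t)\big)$$
for all $1\le j\le2L$ and all choices of outliers.

*Proof:* Condition on $\mathcal F$. We use Hoeffding's and Bernstein's inequalities and two standard facts [19]. First, the unit linear forms of $\xi_i$ are sub-Gaussian with an absolute constant. Second, by the net argument, a $d\times d'$ matrix whose rows are independent, centered and have this property has norm at most $C(\sqrt d+\sqrt{d'}+\sqrt t)$ with probability at least $1-2e^{-t}$.

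Write $X_r=Z+\Xi$, with columns $\zeta_i$ and $\rho_i\xi_i$. Then $\|Z\|^2\le m\|\Sigma_r\|\le Cn$. For fixed $V\in\mathbb C^{N\times m}$ and fixed unit vectors $b,v$, the following hold with probability at least $1-Ce^{-t}$:
$$\|X_r\|\le C\sqrt N,\qquad\|X_r^*V\|\le C\sqrt n\,\|V\|,\qquad\|X_r^*v\|\le C\sqrt n, \tag{4}$$
$$|X_r^*v|_k^2\le\beta^2\triangleq C\big(ne_n+k\log(en/k)+t\big), \tag{5}$$
$$|b^*(\hat\Sigma_r-\Sigma_r)v|\le C\sqrt{t/n}. \tag{6}$$
For (4), apply the norm bound to $\Xi^*$, $\Xi^*V$ and $\Xi^*v$. For (5), apply it to each set of $k$ coordinates of $\Xi^*v$ and take a union bound. In (6), the two cross terms are sub-Gaussian with variance proxy $C\|Z\|^2/m^2\le C/n$. The remaining term is an average of independent centered sub-exponential variables.

Put $v_0=a$ and $v_r=\hat\Sigma_rv_{r-1}$. Then $f_r=X_r^*v_{r-1}$ and $g_r=X_r^*\hat\Sigma_{r+1}\cdots\hat\Sigma_ja$. The vectors multiplying $X_r^*$ here, and the matrix $X_{r-1}$, are conditionally independent of $X_r$. So (4)–(6) apply to them. With $\Lambda=C\sqrt{N/n}$, we obtain $\|v_r\|\le\Lambda^r$ and all the hypotheses of Lemma 2. We also obtain
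$$|M_j-a^*\Sigma^ja|=\Big|\sum_{r=1}^ja^*\Sigma^{j-r}(\hat\Sigma_r-\Sigma)v_{r-1}\Big|\le C\Lambda^{j-1}\big(e_n+\sqrt{t/n}\big).$$
These events involve only the uncorrupted data. On them, Lemma 2 gives
$$|\hat M_j-a^*\Sigma^ja|\le C\Lambda^{j-1}\big(e_n+\delta_n(t)\big).$$

Finally, $\|X_1\|_F^2/m=\operatorname{tr}\Sigma_1$, and all $\|x_i\|^2$ and $\|\tilde x_i\|^2$ are at most $N$. Hence $|\hat\sigma-\sigma|\le e_n+Lq_+/N+k/m$. The binomial expansion of $(\Sigma-\sigma I)^j$ completes the proof. ∎

This leads to the first main result.

**Theorem 1 (Localization function estimation):** Under Assumption 1, the following hold simultaneously for all choices of at most $k$ outliers.

1. *Consistency.* In the proportional regime, for any deterministic finite sets $\mathcal A_N$ of unit vectors with $\log|\mathcal A_N|=o(n)$,
$$\max_{a\in\mathcal A_N}|\hat\eta(a)-\eta(a)|\xrightarrow{\text{a.s.}}0.$$

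2. *Rate.* For sub-Gaussian signals, any deterministic unit vector $a$ and $1\le t\le n$, with probability at least $1-Ce^{-t}$,
$$|\hat\eta(a)-\eta(a)|\le C\Big(\frac Nn\Big)^{L-\frac12}\Big(\varepsilon\log\frac e\varepsilon+\sqrt{\frac tn}\Big).$$

*Proof:* Put $\mu_j=a^*(\kappa B)^ja$. For a real polynomial $p(x)=\sum_{i=0}^L\gamma_ix^i$ with $\gamma_0=1$,
$$\sum_{i,j}\gamma_i\gamma_j\mu_{i+j}=\|p(\kappa B)a\|^2=\eta(a)+\|p(\kappa B)\Pi a\|^2.$$
The last term vanishes for $p(x)=\prod_{q_l>0}(1-x/(\kappa q_l))$, whose coefficient vector has norm at most $R$. So (2) with exact moments equals $\eta(a)$; this is the classical Christoffel formula for the mass of an atom. Therefore
$$|\hat\eta(a)-\eta(a)|\le(L+1)R^2\max_{j\le2L}|\hat\mu_j-\mu_j|. \tag{7}$$

It remains to bound $e_n$. Let $x_i^\circ=y_i/\max(1,\sqrt{\tau_i})$, which satisfies $\mathrm E\,x_i^\circ x_i^{\circ*}=\Sigma$. Then $x_i=\omega_ix_i^\circ$, where $\omega_i$ is $\mathcal F$-measurable and $|\omega_i-1|\le\|As_i\|/\sqrt N$. Put $\chi_i=\|As_i\|+\|\Pi w_i\|\ge\|\Pi x_i^\circ\|$. We have $\|\zeta_i\|\le2\chi_i$, since either $\omega_i\le2$, or $\|\zeta_i\|\le\sqrt N\le\|As_i\|$. Also, $\|\Pi w_i\|$ is sub-Gaussian with constant $C$.

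For item 2, the $\chi_i$ are sub-Gaussian. Thus
$$\|\mathrm E\Sigma_r-\Sigma\|\le\mathrm E\big[|\omega_1^2-1|(\chi_1^2+2)\big]\le C/\sqrt N.$$
The matrix $\Sigma_r$ is determined by at most $L^2+1$ averages of i.i.d. sub-exponential variables, to which Bernstein's inequality applies. The second term of $e_n$ is controlled by a union bound over $J$, as in (5). Hence $e_n\le C\delta_n(t)$ with probability at least $1-Ce^{-t}$. If this bound exceeds one, item 2 is trivial. Otherwise it follows from Proposition 1 and (7).

For item 1, finite variance gives $\max_{i\le n}\|s_i\|=o(\sqrt n)$ a.s., so $\max_i|\omega_i-1|\to0$. To prove $\|\Sigma_r-\Sigma\|\to0$, we may therefore replace $\zeta_i$ and $\rho_i^2$ by
$$\min(1,\tau_i^{-1/2})As_i+\min(1,\tau_i^{1/2})\Pi w_i\quad\text{and}\quad\min(1,\tau_i)\frac{N-\|\Pi w_i\|^2}{N_0}.$$
Given $(s_i,\tau_i)_{i\ge1}$, the averages involving $\Pi w_i$ differ from their conditional means by $o(1)$ a.s., by Hoeffding, Bernstein and Borel–Cantelli. Each batch sum is a difference of partial sums, so the strong law of large numbers applies to the conditional means. This gives $\|\Sigma_r-\Sigma\|\to0$ a.s.

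Next, for every $T>0$,
$$\max_{|J|\le k}\frac1n\sum_{i\in J}\|s_i\|^2\le\varepsilon T+\frac1n\sum_{i\le n}\|s_i\|^2\mathbf 1_{\{\|s_i\|^2>T\}},$$
so the left side tends to zero a.s. The same holds for $\Pi w_i$, by the sub-Gaussian union bound. Hence $e_n\to0$ a.s. Apply Proposition 1 with $t=\log|\mathcal A_N|+2\log n$, take a union bound over $\mathcal A_N$, and conclude by Borel–Cantelli and (7). ∎

Item 1 gives the localization conclusion of [4, Theorems 1 and 2] without separability, without moments of $\nu$, for every $c$, and with $o(n)$ arbitrary outliers. The next result shows that the exponent $L-\frac12$ in item 2 is necessary for both terms.

**Theorem 2 (Lower bound):** Let $s_i\sim\mathcal{CN}(0,I_L)$ and $\sqrt{\tau_i}w_i\sim\mathcal{CN}(0,I_N)$. There are $c_1,n_0>0$, depending only on $L,c_0,q_\pm$, with the following property. Let $n\ge n_0$, $N\ge c_0n$ and $0\le k\le n$. For every unit vector $a$ and every estimator $\check\eta$, there are a matrix $A$ with all $q_l\in[q_-,q_+]$ and an adversary replacing at most $k$ snapshots such that, with probability at least $1/4$,
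$$|\check\eta-\eta(a)|\ge c_1\min\Big\{1,\Big(\frac Nn\Big)^{L-\frac12}\Big(\varepsilon+\frac1{\sqrt n}\Big)\Big\}.$$

*Proof:* By unitary invariance, take $a=\mathbf e_1$, the first canonical vector.

*Step 1: reduction.* It suffices to find two priors on $A$ and numbers $\eta_0,\eta_1$, whose gap is of the stated order, such that:

- under prior $i$, with probability at least $0.99$, all $q_l$ lie in $[q_-,q_+]$ and $|\eta(a)-\eta_i|\le|\eta_0-\eta_1|/4$;
- the two data matrices can be coupled to differ in at most $k$ columns with probability at least $0.9$.

Under prior 0, the adversary draws the coupled matrix given the data, and presents it whenever the budget allows. Under prior 1, it does nothing. The observed laws are then within $0.1$ in total variation (TV). So, under one of the priors, the test choosing the $\eta_i$ nearest to $\check\eta$ errs with probability at least $0.45$. For some admissible $A$, the error is thus at least $|\eta_0-\eta_1|/4$ with probability at least $1/4$.

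*Step 2: a Gaussian coupling.* For $\Gamma,\Gamma'\succeq I_d$, the Gaussian relative entropy formula and Pinsker's inequality give
$$\mathrm{TV}\big(\mathcal{CN}(0,\Gamma),\mathcal{CN}(0,\Gamma')\big)\le2\|\Gamma-\Gamma'\|_F. \tag{8}$$
If $d\le2n$, these laws have a coupling with
$$\mathrm P(\text{more than }k\text{ coordinates differ})\le\frac{C\|\Gamma-\Gamma'\|_F}{1+k/\sqrt n}. \tag{9}$$
For $k\le\sqrt n$, this follows from (8). For $k>\sqrt n$, write the first vector as $(\Gamma-I/2)^{1/2}g$ plus independent $\mathcal{CN}(0,I/2)$ noise, with $g$ standard Gaussian. Write the second likewise, with the same $g$. Given $g$, couple the coordinates maximally, one at a time. Each pair differs with probability at most $C$ times the distance between its means. The expected number of differences is therefore at most
$$C\sqrt d\,\|(\Gamma-I/2)^{1/2}-(\Gamma'-I/2)^{1/2}\|_F\le C\sqrt n\,\|\Gamma-\Gamma'\|_F.$$
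Markov's inequality gives (9).

Put $N'=N-1$ and $\varrho=n/N'$. Suppose first that $\varrho\ge\varrho_0$, for any fixed $\varrho_0>0$. Take
$$A=\sqrt{q_-}\,[\mathbf e_1\cos\varphi+\mathbf e_2\sin\varphi,\ \mathbf e_3,\dots,\mathbf e_{L+1}],\qquad\varphi\in\{\pi/4,\ \pi/4+\Delta\}.$$
Then $\eta(a)=\sin^2\varphi$. Only the first two rows of the data have different laws, and for them $\|\Gamma-\Gamma'\|_F\le C\Delta\sqrt n$. By (9), Step 1 applies with $\Delta$ a small multiple of $\varepsilon+n^{-1/2}$.

It remains to treat small $\varrho$. Below, $o(1)$ refers to $\varrho\to0$ and $n\to\infty$.

*Step 3: the signals given the last $N'$ sensors.* Fix $P=\operatorname{diag}(p_1,\dots,p_L)$ with $p_l\in(q_-,q_+)$. Let $A'\in\mathbb C^{N'\times L}$ have independent entries, of law $\mathcal{CN}(0,p_l/N')$ in column $l$. Let $S\in\mathbb C^{n\times L}$ have rows $s_i^*$ and columns $S_l$. Let $Z=A'S^*+\Xi$, with $\Xi$ standard Gaussian, and put
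$$W=\frac{Z^*Z}{N'}-I_n,\qquad\beta_l=\frac{p_l}{1+\varrho p_l},\qquad d_l=1+p_l-\beta_l,\qquad b_l=\frac{\beta_l}{d_l}.$$
Thus $d_l\to1$ and $b_l\to p_l$. We claim that the law $\mathbb P$ of $(S,Z)$ is within $o(1)$ in TV of the following law $\mathbb P^\circ$:

- $Z$ is standard Gaussian, conditioned on $\|W\|\le C\sqrt\varrho$ (an event of probability $1-o(1)$);
- given $Z$, the $S_l$ are independent with laws $\mathcal{CN}(0,d_l^{-1}(I-b_lW)^{-1})$.

Put $H=S^*S-nI_L$, and let $\mathbb Q$ have density proportional to
$$\mathbf 1_{\{\|H\|_F\le n\}}\exp\Big(-\|Z\|_F^2-\sum_ld_lS_l^*(I-b_lW)S_l\Big).$$

We first compare $\mathbb Q$ with $\mathbb P$. Note that $d_l(I-b_lW)=(1+p_l)I-\beta_lZ^*Z/N'$ and $N'/\beta_l=N'/p_l+n$. So, under $\mathbb Q$ and given $S$, the columns of $Z^*$ are i.i.d. centered Gaussian with covariance
$$I+S(N'P^{-1}-H)^{-1}S^*.$$
Under $\mathbb P$, this covariance is $I+C_S$, where $C_S=SPS^*/N'$. On $\{\|H\|_F\le n\}$, (8) bounds the TV distance between these conditional laws by $C\sqrt{N'}\,n\|H\|_F/N'^2$. Its expectation under $\mathbb P$ is $O(\varrho^{3/2})$.

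Integrating out $Z$, the $\mathbb Q$-density of $S$ relative to $\mathbb P$ is proportional to $\mathbf 1_{\{\|H\|_F\le n\}}e^U$, where
$$U=-N'\log\det\big(I-P^{1/2}HP^{1/2}/N'\big)-\operatorname{tr}PH\ \in\ \big[0,\ C\varrho\|H\|_F^2/n\big].$$
Bernstein's inequality gives $\mathbb P(\|H\|_F^2>nx)\le Ce^{-x/C}$ for $0\le x\le n$. Hence $\mathbf 1_{\{\|H\|_F\le n\}}e^U\to1$ in $L^1(\mathbb P)$, and $\mathrm{TV}(\mathbb P,\mathbb Q)=o(1)$.

Next consider the law of $Z$ under $\mathbb P$ conditioned on $\|H\|_F\le n$. For independent copies $S,S'$ so conditioned, its $\chi^2$ divergence from the standard Gaussian satisfies
$$1+\chi^2=\mathrm E\det(I-C_SC_{S'})^{-N'}\le\mathrm E\exp\Big(\frac{2q_+^2\|S^*S'\|_F^2}{N'}\Big)\le\frac{1+o(1)}{(1-4q_+^2\varrho)^{L^2}}.$$
The last step uses $\|S\|^2\le2n$ and integrates over an unconditioned Gaussian $S'$. Thus the $Z$-marginals of $\mathbb P$, $\mathbb Q$ and $\mathbb P^\circ$ are within $o(1)$ of each other.

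Finally, when $\|W\|\le C\sqrt\varrho$, the law of $S$ given $Z$ under $\mathbb Q$ is that under $\mathbb P^\circ$ conditioned on $\|H\|_F\le n$. This event has conditional probability $1-o(1)$, since $\mathrm E^\circ[\|H\|_F^2\,|\,Z]\le C(\varrho n^2+n)$. The claim follows.

*Step 4: the two priors.* Fix $p_1<\dots<p_{2L}$ in $(q_-,q_+)$, and define $d_l,b_l$ as above. For small $\varrho$, the number $\pi_l=\prod_{j\ne l}(b_l-b_j)^{-1}$ is bounded and has sign $(-1)^l$. Put $\alpha_l=(\Delta d_l|\pi_l|)^{1/2}$. One prior uses the $L$ odd indices, and the other the $L$ even ones. In both cases, $A$ has first row $\alpha^{\mathsf T}$ and remaining rows $A'$, built from those indices.

The data consist of $Z$ and of the first row, whose adjoint is $S\alpha$ plus independent standard Gaussian noise. Up to $o(1)$ in TV, we may replace $\mathbb P$ by $\mathbb P^\circ$. Then $Z$ has the same law under both priors. Given $Z$, the adjoint of the first row is centered Gaussian with covariance $\Gamma=I+\Delta\sum_l|\pi_l|(I-b_lW)^{-1}$, the sum running over the indices in use.

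The divided difference of $b\mapsto(1-bw)^{-1}$ at $b_1,\dots,b_{2L}$ gives
$$\Gamma_{\rm even}-\Gamma_{\rm odd}=\Delta\sum_{l=1}^{2L}\pi_l(I-b_lW)^{-1}=\Delta\,W^{2L-1}\prod_{l=1}^{2L}(I-b_lW)^{-1}.$$
This matrix has Frobenius norm at most $C\Delta\sqrt n\,\varrho^{L-1/2}$. Take
$$\Delta=c_2\min\{1,\varrho^{1/2-L}(\varepsilon+n^{-1/2})\}$$
with $c_2$ small. Use the same $Z$ under both priors, and couple the first rows by (9). This gives the coupling required in Step 1.

In probability, $A'^*A'\to P$. Since $A^*A=A'^*A'+\alpha\alpha^{\mathsf T}$, all $q_l$ lie in $[q_-,q_+]$ with probability $1-o(1)$ when $c_2$ is small. By the Sherman–Morrison formula,
$$\frac1{\eta(a)}=1+\alpha^{\mathsf T}(A'^*A')^{-1}\alpha=1+\Delta\Big(\sum_l\frac{|\pi_l|}{b_l}+o_P(1)\Big).$$
The even and odd sums differ by $\sum_{l=1}^{2L}\pi_l/b_l=-1/\prod_{l=1}^{2L}b_l$, which is bounded away from zero. The two values of $\eta(a)$ are therefore separated by a constant times $\Delta$, and fluctuate by $o_P(\Delta)$. Step 1 concludes. ∎

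For sub-Gaussian signals (with $K$ large enough to include Gaussian ones) and unstructured $A$, Theorems 1 and 2 give two sharp statements.

- If $N\asymp n$, then $\eta(a)$ can be estimated consistently, uniformly over the model, if and only if $k=o(n)$.
- If $k\le\sqrt n/\log n$, the minimax error is of exact order $\min\{1,N^{L-1/2}/n^L\}$. Uniform consistency is then possible if and only if $n\gg N^{1-1/(2L)}$.

We turn to the eigenvalues, for which a threshold remains. Fix $h>0$. For $c>0$ and a probability measure $\pi$ on $[h,\infty)$, put $b=(c/\int t^{-2}\pi(dt))^{1/2}$ and $d(t)=1/(t+b)$. For $x\ge1/b$, define
$$F(x)=x\Big(c+\int\frac{d(t)}{x-d(t)}\pi(dt)\Big),\qquad Q(x)=c\Big(\int\frac{d(t)/t}{x-d(t)}\pi(dt)\Big)^{-1}.$$
We have $F'(x)=c-\int d(t)^2(x-d(t))^{-2}\pi(dt)$, and $d(t)/(x-d(t))=b/t$ at $x=1/b$. Hence $F'(1/b)=0$ and $Q(1/b)=b$. Both functions increase strictly to infinity. So the maps
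$$\ell(q)=F\big(Q^{-1}(\max(q,b))\big),\qquad\Psi(\lambda)=Q\big(F^{-1}(\max(\lambda,F(1/b)))\big)$$
are continuous, jointly in their argument and in $(c,\pi)$, and $\Psi(\ell(q))=\max(q,b)$.

We use the following case of [10, Theorem 1]. Let $y_i=As_i+\sqrt{t_i}g_i$, with $s_i,g_i$ standard Gaussian and fixed $q_j>0$. Let the $t_i$ take finitely many values, with limiting distribution $\pi$, and let $N/n\to c$. Then, with eigenvalues in decreasing order,
$$\lambda_j\Big(\frac1n\sum_i\frac{y_iy_i^*}{t_i(t_i+b)}\Big)\xrightarrow{\text{a.s.}}\ell(q_j),\qquad j\le L. \tag{10}$$

To build the estimator, add independent $\mathcal{CN}(0,hI_N)$ noise to each $\tilde y_i$, obtaining $y_i'$. Put $\hat t_i=\max(h,\|y_i'\|^2/N)$. Let $\hat b,\hat\Psi$ correspond to $N/n$ and the empirical law of the $\hat t_i$. Let $\hat G$ be the cleaned Gram matrix of the $n$ vectors $y_i'/(n\hat t_i(\hat t_i+\hat b))^{1/2}$. Define
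$$\Phi_j(G)=\max\{\operatorname{tr}GP:\ 0\preceq P\preceq I_n,\ \operatorname{tr}P\le j,\ P_{ii}\le(nk)^{-1/2}\text{ for all }i\},$$
and $\hat q_j=\hat\Psi(\Phi_j(\hat G)-\Phi_{j-1}(\hat G))$. The robustness of semidefinite programs with diagonal constraints is familiar from community detection [20].

**Theorem 3 (Eigenvalue estimation):** Under Assumption 1, in the proportional regime and whatever the outliers, for each $j\le L$,
$$\hat q_j-\max(q_j,q^{(h)})\xrightarrow{\text{a.s.}}0,\qquad q^{(h)}=\Big(\frac1c\int\frac{\nu(d\tau)}{(\tau+h)^2}\Big)^{-1/2}.$$

*Proof:* Constants may now also depend on $h$ and $c$. Let $t_i=\tau_i+h$, with law $\pi$, so that $b=q^{(h)}$. Write $w_i=\sqrt Ng_i'/\|g_i'\|$ with $g_i'$ standard Gaussian. Almost surely, uniformly over $i\notin\mathcal O$,
$$y_i'=As_i+\sqrt{t_i}\,\big(g_i+o(1)g_i'\big),\qquad\hat t_i/t_i\to1,$$
where $g_1,\dots,g_n$ are i.i.d. standard Gaussian and independent of $(s_i,\tau_i)_{i\ge1}$. Hence the empirical law of the $\hat t_i$ tends to $\pi$, and $\hat b\to b$.

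Round $t_i$ to $t_i^\delta$, taking finitely many values in $[h,\infty)$, so that $|1/t_i-1/t_i^\delta|\le\delta$. Let $b_\delta,\ell_\delta$ correspond to the rounded law. Let $G^\delta$ be the Gram matrix of the vectors
$$\big(As_i+(t_i^\delta)^{1/2}g_i\big)\big/\big(nt_i^\delta(t_i^\delta+b_\delta)\big)^{1/2}.$$
The matrices with columns $As_i$, $g_i$ and $g_i'$ have norm $O(\sqrt n)$ a.s. Their coefficients in the two Gram matrices are bounded and uniformly close for $i\notin\mathcal O$. So, for large $n$, $\|G^\delta\|\le C$, and $\|\hat G\|\le C$ by Lemma 1. Moreover, $\hat G-G^\delta$ has norm $o_\delta(1)$ once the set $E$ of at most $6k$ corrupted or cleaned indices is removed. Here $o_\delta(1)$ vanishes as $\delta\to0$.

For any feasible $P$, the Cauchy–Schwarz inequality then gives
$$|\operatorname{tr}(\hat G-G^\delta)P|\le o_\delta(1)+C\Big(\operatorname{tr}P\sum_{i\in E}P_{ii}\Big)^{1/2}\le o_\delta(1)+C\varepsilon^{1/4}. \tag{11}$$

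Now condition on $(s_i,\tau_i)_{i\ge1}$, and group the indices by the value of $t_i^\delta$. In each group, the $L$ normalized rows of the signal matrix are asymptotically orthonormal. Making them exactly orthonormal changes $G^\delta$ by $o(1)$ in norm. After this change, by unitary invariance of the noise in each group, the law of the eigenvalues depends neither on these rows nor on the singular vectors of $A$.

Thus (10) gives $\lambda_j(G^\delta)-\ell_\delta(q_j)\to0$ in probability for any signal law. Vanishing or $N$-dependent $q_j$ are covered by continuity and a subsequence argument. Gaussian concentration of the singular values makes the convergence almost sure.

The conditional law of $G^\delta$ is also invariant under conjugation by unitaries that preserve each group and fix its signal rows. We may therefore assume that, in each group, the component of each leading eigenvector orthogonal to those rows has a uniform direction. Such directions carry a.s. a vanishing part of their norm on every set of $L\sqrt{nk}=o(n)$ coordinates, as in (5). So do the normalized signal rows, as in the proof of Theorem 1.

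Let $V$ hold the first $j$ eigenvectors of $G^\delta$. At most $j\sqrt{nk}$ rows of $V$ have squared norm above $(nk)^{-1/2}$. Setting them to zero gives $V'$ with $\|V-V'\|_F\to0$, and $V'V'^*$ is feasible. Together with Ky Fan's upper bound, this yields
$$\Phi_j(G^\delta)-\sum_{l\le j}\lambda_l(G^\delta)\xrightarrow{\text{a.s.}}0.$$
Use (11) and let $\delta\to0$ along a sequence, to get $\Phi_j(\hat G)-\sum_{l\le j}\ell(q_l)\to0$ a.s. The continuity of $\Psi$ concludes. ∎

As $h\downarrow0$, $q^{(h)}$ decreases to $q_*=(c/\int\tau^{-2}\nu(d\tau))^{1/2}$, the threshold given by the optimal weights of [10] on clean data. Every $q_j$ with $\liminf q_j>q_*$ is thus estimated consistently for small enough $h$.

This includes every eigenvalue covered by [4], [5]. In the notation of [5], the threshold there is
$$p_-=c\Big(\int\frac{|\delta|v(\tau\gamma)}{1-|\delta|\tau v(\tau\gamma)}\nu(d\tau)\Big)^{-1},$$
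where $\delta/c$ is the Stieltjes transform of the limiting noise spectrum at $S^+$. Since $\tau v(\tau\gamma)\le S^+/(1+\sqrt c)^2$, comparison with the Marčenko–Pastur law gives $|\delta|\tau v(\tau\gamma)\le\sqrt c/(1+\sqrt c)$. Hence $p_-\ge\sqrt c/\int\tau^{-1}\nu(d\tau)\ge q_*$.

### III-B. Application to array processing

Consider the uniform linear array $[a(\theta)]_j=N^{-1/2}e^{2\pi\imath(j-1)\theta}$, $\theta\in\mathbb R/\mathbb Z$. Let $A$ have columns $\sqrt{p_l}\,a(\theta_l)$, with fixed $p_l>0$. The angles may depend on $N$, but are at least $\varsigma/N$ apart for a known $\varsigma>0$. They may thus lie well within one beamwidth of each other.

Evaluate $\hat\eta(a(\theta))$ on a grid of step $N^{-2}$. Select a minimizer, discard the grid points within $\varsigma/(2N)$ of it, and repeat until $L$ angles $\hat\theta_l$ are selected.

**Corollary 1 (Direction finding):** For this array, $\liminf q_L>0$. In the proportional regime, with $\kappa\ge1/2$ and $q_-<\liminf q_L$, and whatever the outliers,
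$$N|\hat\theta_l-\theta_l|\xrightarrow{\text{a.s.}}0$$
for all $l$, after relabeling.

*Proof:* Take at most $L+1$ angles that are $\delta/N$ apart. Along a subsequence, their differences multiplied by $N$ converge in $[-\infty,\infty]$. The Gram matrix of their steering vectors then tends to a block diagonal matrix. Each block is the Gram matrix of distinct exponentials in $L^2[0,1]$, hence is positive definite. The smallest eigenvalue is therefore at least some $c_\delta>0$ for all large $N$.

This gives $\liminf q_L>0$. It also gives $\eta(a(\theta))\ge c_\delta$ whenever $\theta$ is at distance at least $\delta/N$ from every source, for $\delta\le\varsigma$. At the grid point nearest to each source, $\eta=o(1)$. By Theorem 1, $\hat\eta-\eta\to0$ uniformly on the grid. So, for any $\delta<\varsigma/4$ and all large $n$, each selection falls within $\delta/N$ of a source not yet selected. ∎

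The sources in Corollary 1 may be far below any spectral detectability threshold. The scope of the results is limited in two ways. Theorem 2 ranges over arbitrary $A$, so it does not constrain methods that exploit an exactly known array manifold. Also, the constants in Theorem 1 grow with $L$ and $1/q_-$, and no claim is made about small arrays.
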